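\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\BB}{\mathbb B}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathsf E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\prox}{\operatorname{prox}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\sffamily The value of a priori information\\ for solving monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
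\maketitle

\begin{abstract}
We determine how fast a monotone inclusion in a Hilbert space can be solved when a solution
is known to lie in a given set $X$. For every bounded closed convex $X$ and every accuracy
$\varepsilon$, the number of resolvent evaluations that deterministic methods need to reach
a residual $\varepsilon$ is, up to logarithmic factors, the least $n$ such that
$s_n(X)\le\varepsilon\sqrt n$. Here $s_n(X)$ is the scale at which the sequential
fat-shattering dimension of $X$ equals $n$. For balls this gives the rate $1/N$ of
Halpern's iteration. Smaller sets give faster rates, such as $N^{-1-s/d}$ for a Sobolev ball
of any order $s>0$ in $d$ variables. We also prove that, if $X$ includes an affine
constraint, then requiring the output to belong to $X$ makes the optimal residual larger by
a factor $\sqrt N$, up to logarithms in $N$. As an application, information on the primal
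solution alone accelerates primal-dual splitting for linearly constrained convex
optimization.
\end{abstract}

{\bfseries Keywords:} a priori information, monotone operator theory, nonexpansive
operators, oracle complexity, splitting algorithms

\section{Introduction}

The subject of this paper is the gain that can be obtained, in the resolution of a monotone
inclusion, from knowing a convex set that contains a solution. Such a set is often
available. It may come from some of the constraints, from a bound on the objective, or from
a regularity estimate for an underlying partial differential equation. Brice\~no-Arias and
L\'opez Rivera \cite{BL} proposed to exploit it by inserting a projection in the primal-dual
methods of \cite{CP,Condat,Vu}, and their idea was developed further in \cite{BDV,VMRV}. The
experiments in these works show substantial savings. They leave open which sets allow a
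better convergence rate, and how much better this rate can be.

Many splitting methods iterate a nonexpansive operator, and their progress is measured by
the fixed point residual. If only a bound on the distance to a solution is known, the best
residual after $N$ evaluations is of order $1/N$, and Halpern's iteration attains it
\cite{Kim,Lieder,PR}. In this situation the a priori set is a ball. For a smaller set,
projecting the iterates need not help in the worst case, because they may never leave the
set (see Remark~\ref{r:main}). The geometry of the set has to be used in another way.

We solve the problem for all bounded closed convex sets $X$ and all accuracies. A single
sequence of widths $(s_n(X))_{n\ge1}$, borrowed from online learning, governs the answer. Up
to absolute constants in the residual and logarithmic factors in the number of evaluations,
the optimal residual is $s_N(X)/\sqrt N$. No assumption is made on the dimension,
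compactness or symmetry of $X$, or on the decay of its widths. A second aim of \cite{BL} is
to produce iterates that satisfy a selection of affine constraints. We compute the price of
this requirement: if $X$ lies in a hyperplane and the output must belong to $X$, the optimal
residual is $s_N(X)$. All these results count operator evaluations of deterministic methods,
as in \cite{NY}. Computations with the known set $X$ are not counted, and we do not claim
that they are efficient.

Section~\ref{sec2} contains the notation and the tools that we use. The main theorem is
stated, compared with earlier work and proved in Section~\ref{sec3}. In Section~\ref{sec4}
we apply it to convex optimization with equality constraints and we compute the rates for
several sets. Section~\ref{sec5} concludes.

\section{Notation and preliminaries}
\label{sec2}

Throughout, $\HH$ and $\GG$ are real Hilbert spaces, $\BB$ is the closed unit ball, and
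$P_Z$ is the projector onto a nonempty closed convex set $Z$. An operator
$F\colon\HH\to\HH$ is $\beta$-cocoercive if $\scal{Fx-Fy}{x-y}\ge\beta\|Fx-Fy\|^2$ for all
$x,y$. It is $1$-cocoercive if and only if $\Id-F$ is the resolvent $J_M$ of a maximally
monotone operator $M$, and if and only if $\Id-2F$ is nonexpansive \cite{BC}. The letter
$c$ denotes positive absolute constants, which may change from line to line.

Let $V\subset\HH$ be nonempty and bounded and let $t>0$. Consider a complete binary tree of
depth $n$ whose internal nodes are labelled by pairs $(v,\theta)\in\BB\times\RR$. We say
that $V$ \emph{$t$-shatters} the tree if, for every leaf $\epsilon\in\{-1,1\}^n$, there is
$x_\epsilon\in V$ such that
\begin{equation}
(\forall k\in\{1,\dots,n\})\quad \epsilon_k\big(\scal{v_k}{x_\epsilon}-\theta_k\big)\ge t,
\end{equation}
where $(v_k,\theta_k)$ is the label of the node $(\epsilon_1,\dots,\epsilon_{k-1})$. The
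largest depth $d(V,t)$ of such a tree is the sequential fat-shattering dimension of $V$
\cite{RST}. The \emph{widths} of $V$ are
\begin{equation}
s_n(V)=\sup\{t>0\mid d(V,t)\ge n\},\qquad\text{with }\sup\varnothing=0.
\end{equation}
If $V$ lies in a ball of radius $\rho$, summing over $k$ and averaging over $\epsilon$ gives
$nt\le\rho\sqrt n$. Hence
\begin{equation}
\label{e:ball}
d(V,t)\le\rho^2/t^2\quad\text{and}\quad s_n(V)\le\rho/\sqrt n.
\end{equation}

A \emph{rule} is a real function of finite sequences in $\BB$. A family of rules
\emph{predicts $V$ within $\eta$ for $T$ steps} if, for every $x\in V$ and
$v_1,\dots,v_T\in\BB$, it contains a rule $h$ such that
$|h(v_1,\dots,v_k)-\scal{v_k}{x}|\le\eta$ for all $k\le T$. Sums of rules predict sums of
sets; the errors add and the cardinalities multiply. The next lemma is known
\cite{BPS,RST}, and we prove it for completeness.

\begin{lemma}
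\label{l:rules}
Let $V\subset\HH$ be nonempty with $\diam V\le R$, let $t>0$ and let $T\ge1$.
\begin{enumerate}
\item\label{l:rulesi} Some family of at most $(T(R/t+1)+1)^{d(V,t)}$ rules predicts $V$
within $4t$ for $T$ steps.
\item\label{l:rulesii} If $d(V,t)\ge T$, every family that predicts $V$ within $\eta<t$ for
$T$ steps has at least $2^T$ rules.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:rulesi}: For each $v\in\BB$, cover $\scal vV$ by at most $R/t+1$ disjoint numbered
intervals of length $t$. A rule maintains a set $U\subset V$, initially $V$. Given $v_k$,
call an interval $I$ full if $U_I=\{x\in U\mid\scal{v_k}x\in I\}$ is nonempty and
$d(U_I,t)=d(U,t)$. Two full intervals are at distance less than $2t$, since otherwise $U$
would $t$-shatter a tree of depth $d(U,t)+1$. The rule returns a point of a full interval
(or $0$ if there is none), except at no more than $d(V,t)$ prescribed steps. At these steps
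it returns a point of a prescribed interval $I$ and replaces $U$ by $U_I$. Given $x$,
prescribe the interval containing $\scal{v_k}x$ whenever it is not full. Then $x$ stays in
$U$, each prescription lowers $d(U,t)$, and every error is at most $4t$.

\ref{l:rulesii}: At the node where two leaves separate, the values of their points differ by
at least $2t$. Hence no rule serves two leaves.
\end{proof}

We use two classical facts on the Gaussian width $w(K)=\EE\sup_{x\in K}\scal gx$ of a bounded
set $K\subset\RR^M$, where $g$ is a standard Gaussian vector. Sudakov's inequality
\cite{LT} states that, if $K$ contains $J$ points at mutual distances at least $\eta$, then
$\eta\sqrt{\log J}\le c\,w(K)$. The Milman--Pisier inequality \cite{MP} (see also \cite{EM})
states that, if $K$ is convex and $K=-K$, then
\begin{equation}
\label{e:MP}
w(K)\le c\sum_{i=1}^M\frac{\log(i+1)}{\sqrt i}\,\mathsf v_i(K),\qquad
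\mathsf v_i(K)=\sup_{\dim E=i}
\Big(\frac{\operatorname{vol}_i(P_EK)}{\operatorname{vol}_i(E\cap\BB)}\Big)^{1/i}.
\end{equation}

\section{Problem and main results}
\label{sec3}

\begin{problem}
\label{p:main}
Let $X\subset\HH$ be a known nonempty closed convex set with $\diam X\le R<+\infty$, and let
$F\colon\HH\to\HH$ be an unknown $1$-cocoercive operator that has a zero in $X$. The problem
is to
\begin{equation}
\text{find}\quad z\in\HH\quad\text{such that}\quad\|Fz\|\le\varepsilon .
\end{equation}
\end{problem}

When $F=\Id-J_M$, this is the inclusion $0\in Mx$ with a priori information $X$. The
composite primal-dual inclusions of \cite{BL} also take this form (see
Remark~\ref{r:main}\eqref{r:pd}). A \emph{method with $N$ evaluations} chooses $N$ points of
$\HH$ and then an output $z$. Each of them is an arbitrary function of the values of $F$ at
the preceding points. We define
\begin{equation}
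r_N(X)=\inf_{\text{methods}}\ \sup_F\ \|Fz\|,
\end{equation}
and we denote by $\bar r_N(X)$ the same quantity for methods whose output belongs to $X$.

When $X$ is a ball of large dimension, $r_N(X)$ is known exactly and has order $R/N$
\cite{Kim,Lieder,PR}. For other sets, the closest results concern other problems. In
Lipschitz convex minimization, lower bounds in terms of the ordinary fat-shattering dimension
are given in \cite{SS}. Upper bounds in terms of the sequential dimension are given by
Bullins, Guzm\'an, Mart\'inez-Rubio and Molina \cite{BGMM}. Their bounds are sharp for
$\ell_p$ balls, where efficient methods are also known \cite{MG}, and for Sobolev balls of
order $s\le d/2$, but their analysis does not give errors that decay faster than $1/N$. For
Lipschitz monotone variational inequalities on the $\ell_1$ ball, Loginov et al.\ \cite{LG}
prove that the optimal weak gap is $N^{-2}$ up to logarithms. To our knowledge, neither
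$r_N(X)$ nor $\bar r_N(X)$ has been determined for general $X$.

\begin{theorem}
\label{t:main}
In Problem~\ref{p:main}, let $\sigma\in\,]0,R]$, let $n\ge1$ be an integer, and set
$\Lambda=\log(8nR/\sigma)$. There is an absolute constant $c$ for which the following hold.
\begin{enumerate}
\item\label{t:i} If $d(X,\sigma)\le n$ and $N\ge c\,n\Lambda^{14}$, then
\begin{equation}
r_N(X)\le\frac{c\,\sigma}{\sqrt n}\quad\text{and}\quad\bar r_N(X)\le c\,\sigma.
\end{equation}
\item\label{t:ii} If $d(X,\sigma)\ge10\,n\Lambda$, then
$r_n(X)\ge\dfrac{\sigma}{4\sqrt{n+1}}$.
\item\label{t:iii} If $d(X,\sigma)\ge10\,n\Lambda$ and $X$ is contained in a closed
hyperplane, then $\bar r_n(X)\ge\sigma/4$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{c:main}
Let $\varepsilon\in\,]0,R/8]$, and set
\[
N_X(\varepsilon)=\min\{N\ge1\mid r_N(X)\le\varepsilon\},\qquad
n_X(\varepsilon)=\min\{n\ge1\mid s_n(X)\le\varepsilon\sqrt n\}.
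\]
Then
\begin{equation}
\frac{n_X(\varepsilon)}{c\log(R/\varepsilon)}\le N_X(\varepsilon)\le
c\,n_X(\varepsilon)\log^{14}(R/\varepsilon).
\end{equation}
\end{corollary}

The upper bounds rely on the \emph{cutting game} on a set $Z_0\subset\HH$ with margin
$\gamma>0$. In round $k$ a player chooses $z^k\in\HH$, an opponent answers with a unit vector
$v^k$, and the set becomes
\begin{equation}
Z_k=\big\{x\in Z_{k-1}\ \big|\ \scal{v^k}{z^k-x}\ge\gamma\big\}.
\end{equation}
The player \emph{wins in $m$ rounds} if some strategy forces $Z_m=\varnothing$. We first show
that, once a few directions are removed from a convex set, its dimension at large scales is
small. We then deduce that the player wins quickly, and we turn a winning strategy into a
method. In the next two propositions, $Z$ is a nonempty closed convex set, $\diam Z\le R$,
$0<\sigma\le R$, $n\ge1$, $\Lambda_k=\log(8kR/\sigma)$, and $\Lambda=\Lambda_n$.

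\begin{proposition}
\label{p:quot}
Suppose that $d(Z,\sigma)\le n$. Then there exist an integer $n'\le c\,n\Lambda^{10}$ and a
subspace $E$ such that $\dim E\le n'$ and $d(P_{E^\perp}Z,t)\le n'\sigma/t$ for every
$t\ge\sigma$.
\end{proposition}
\begin{proof}
Write $d_E(t)=d(P_{E^\perp}Z,t)$. This is the largest depth of a tree that is $t$-shattered
by $Z$ and whose vectors lie in $E^\perp$. It is therefore nonincreasing in $E$ and in $t$.
For an integer $M$, set $\Gamma=c_0\Lambda_M^3$ and $r=(10^5\Gamma^2\Lambda_M)^{-1}$, where
$c_0\ge1$ is the absolute constant obtained in Step~1. We fix $M\le c\,n\Lambda^8$ such that
\begin{equation}
\label{e:M}
rM\ge40\,n\Lambda_M .
\end{equation}
Given a finite-dimensional subspace $E$, let $W$ be the maximum of $t\,d_E(t)$ over
$t\in\{\sigma,2\sigma,4\sigma,\dots\}$, and let $t$ attain it. Then
\begin{equation}
\label{e:W}
(\forall t'\ge\sigma)\quad d_E(t')\le2W/t'.
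\end{equation}
We claim that, if $W>32M\sigma$, there is a subspace $G\perp E$ with $\dim G\le M$ and
$d_{E\oplus G}(t)\le d_E(t)/2$.

The claim implies the result. Indeed, start from $E=\{0\}$ and replace $E$ by $E\oplus G$ as
long as $W>32M\sigma$. Each step halves one of the nonzero integers $d_E(2^j\sigma)$. These
are at most $n$, and there are at most $c\Lambda$ of them. Hence we stop after at most
$c\Lambda^2$ steps, and \eqref{e:W} applies.

Suppose that the claim fails, and set $h=\lfloor d_E(t)/2\rfloor+1$. Then $h\le n$ and
$W\le2th$. Moreover, for every $G\perp E$ with $\dim G\le M$, the set $Z$ $t$-shatters a tree
of depth $h$ whose vectors are orthogonal to $E\oplus G$.

\emph{Step 1: many leaves of this tree have close projections onto $G$.} Let $G'\subset G$
have dimension $i\ge1$, and set $t'=2W\Lambda_M/i\ge\sigma$. Apply
Lemma~\ref{l:rules}\eqref{l:rulesi} to $P_{E^\perp}Z$ along an orthonormal basis of $G'$. By
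\eqref{e:W}, $P_{G'}Z$ is covered by at most $\exp(2W\Lambda_M/t')=e^i$ cubes of side $8t'$.
Thus $P_{G'}(Z-Z)$ is covered by at most $e^{2i}$ balls of radius $8t'\sqrt i$, and
$\mathsf v_i(P_G(Z-Z))\le cW\Lambda_M/\sqrt i$. It follows from \eqref{e:MP} that
$w(P_GZ)\le cW\Lambda_M^3$. By Sudakov's inequality, $P_GZ$ can be partitioned into at most
$2^{h/2}$ sets of diameter at most $cW\Lambda_M^3/\sqrt h\le\Gamma t\sqrt h$. Hence the tree
has $b=\lceil2^{h/2}\rceil$ distinct leaves whose points $x_1,\dots,x_b\in Z$ satisfy
\begin{equation}
\label{e:close}
(\forall i\le b)\quad\|P_G(x_i-x_1)\|\le\Gamma t\sqrt h.
\end{equation}

\emph{Step 2: superposition of trees.} Set $k=\lfloor M/h\rfloor$, so that $M/2\le kh\le M$.
For every word $\omega\in\{1,\dots,b\}^k$ we define vectors $y_j\in Z-Z$ and mutually
orthogonal subspaces $G_j$, as follows. At stage $j$, apply Step~1 to
$G=G_1\oplus\dots\oplus G_{j-1}$. The tree and its $b$ leaves are chosen as functions of
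$\omega_1,\dots,\omega_{j-1}$. Put $y_j=x_{\omega_j}-x_1$, and let $G_j$ be spanned by the $h$
vectors on the branch leading to the leaf $\omega_j$. For $\zeta\in\{-1,0,1\}^k$, set
\begin{equation}
x=\sum_j\zeta_jy_j\in kZ-kZ\quad\text{and}\quad
y=\sum_i\zeta_i^2\,P_{G_i}\Big(\sum_{j>i}\zeta_jy_j\Big).
\end{equation}
If $\zeta_i\ne0$ and $v\in G_i$, then
\begin{equation}
\label{e:decode}
\scal v{x-y}=\zeta_i\scal v{y_i}+\sum_{j<i}\zeta_j\scal v{y_j}.
\end{equation}
Let the $\zeta_j$ be independent, with each of the values $\pm1$ having probability $r/2$. By
\eqref{e:close}, for every word,
\[
\EE\|y\|^2=r^2\sum_j\sum_{i<j}\|P_{G_i}y_j\|^2\le r^2\Gamma^2t^2kh .
\]
Note that $rk\ge20$ by \eqref{e:M}. The inequalities of Chebyshev and Markov therefore give a
vector $\zeta$ with at least $rk/2$ nonzero entries such that, for at least half of the words,
\begin{equation}
\label{e:rho}
\|y\|^2\le\rho^2:=8r^2\Gamma^2t^2kh.
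\end{equation}
Fix this $\zeta$. By averaging, we can also fix the letters $\omega_j$ with $\zeta_j=0$ so
that at least $\frac12b^{rk/2}\ge\frac12 2^{rkh/4}$ words satisfying \eqref{e:rho} remain.

\emph{Step 3: counting.} To each remaining word associate the point
$x-y\in kZ-kZ+\rho\BB$ and the sequence of vectors on its branches at the stages with
$\zeta_i\neq0$. This sequence has length at most $M$. For two distinct words, the sequences
agree up to and including the node where their branches first separate. By \eqref{e:decode},
the values of the two points at that node differ by at least $2t$. Hence no rule with error
less than $t$ serves two words.

Now apply Lemma~\ref{l:rules}\eqref{l:rulesi} to $\pm kZ$ at scale $k\sigma$ and to $\rho\BB$
at scale $t/8$. The total error is $8k\sigma+t/2$, which is less than $t$ because
$th\ge W/2>16M\sigma$. By \eqref{e:ball}, we obtain
\[
\tfrac12 2^{rkh/4}\le\exp\big(2n\Lambda_M+1024\,r^2\Gamma^2kh\Lambda_M\big).
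\]
By the definition of $r$, this gives $0.16\,rkh\le3n\Lambda_M$, which contradicts \eqref{e:M}.
\end{proof}

\begin{proposition}
\label{p:game}
Let $E$ be a subspace with $\dim E\le n$, and suppose that $d(P_{E^\perp}Z,t)\le n\sigma/t$
for every $t\ge\sigma$. Then the player wins the cutting game on $Z$ with margin $1080\sigma$
in at most $c\,n\Lambda^3$ rounds.
\end{proposition}
\begin{proof}
After a translation and a dilation, $0\in Z$ and $\sigma=1/540$, so the margin is $2$. Set
$Q=P_{E^\perp}$. For $V\subset Z$, call $(V,k)$ losing if the player cannot win on $V$ in $k$
rounds. We suppose that $(Z,m)$ is losing and we bound $m$.

\emph{Step 1: a random play.} For every losing $(V,k)$ we construct a finite tree of depth
$k$ with transition probabilities. Its leaves carry points $x\in V$, and each edge carries a
$1$-Lipschitz affine function $\ell$ such that:
\begin{enumerate}
\item[(a)] $\ell(x)\le0$ at every leaf below the edge, and the mean of $\ell(x)$ given the
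edge is $-1$;
\item[(b)] the mean of $\ell(x)$ given the parent node of the edge is positive.
\end{enumerate}
For $k=0$, take any point of $V$. Let $k\ge1$. For every $z\in Z$, the opponent has an answer
$v_z$ that leads to a losing pair $(V_z,k-1)$. Let $\bar x_z\in Z$ be the mean leaf of its
tree. The function $\varphi_z=1-\scal{v_z}{z-\cdot}$ is at most $-1$ on $V_z$. Hence
$\ell_z=\varphi_z/|\varphi_z(\bar x_z)|$ is $1$-Lipschitz, satisfies (a), and is positive at
$z$. Since $Z$ is weakly compact, it is covered by finitely many half-spaces
$\{\ell_{z_i}>0\}$. For $y\in Z$, let $(\pi_i(y))_i$ be the probability vector proportional to
$(\max\{\ell_{z_i}(y),0\})_i$. Brouwer's theorem, applied in the convex hull of the
$\bar x_{z_i}$, gives $y=\sum_i\pi_i(y)\bar x_{z_i}$. Whenever $\pi_i(y)>0$, attach the $i$th
tree to a new root by an edge with function $\ell_{z_i}$ and probability $\pi_i(y)$. The mean
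leaf is $y$, so (b) holds.

Take the tree of $(Z,m)$. Let $\ell_1,\dots,\ell_m$ be the edges of a random branch and let
$x$ be its leaf. Given the branch, draw independently for each $k$ a \emph{ghost} edge
$\ell_k'$ from the parent node of $\ell_k$, with the same transition probabilities. Every edge
function changes sign on $Z$, so its absolute value on $Z$ is at most $R$.

\emph{Step 2: elimination of $E$.} Define the Hilbert norm
$|a|^2=\|Qa\|^2+(R/\sigma)^2\|P_Ea\|^2$, and let $a_k$ be the gradient of $\ell_k$. We build a
set $\mathcal P$ of indices along the branch, starting from $\varnothing$. An edge at level
$k$ with gradient $a$ is \emph{regular} if there is $\beta=(\beta_i)_{i\in\mathcal P,\,i<k}$
such that
\begin{equation}
\label{e:regular}
\|\beta\|^2+\Big|a-\sum_i\beta_ia_i\Big|^2\le4.
\end{equation}
We fix $\beta$ as a function of the edge and of $\ell_1,\dots,\ell_{k-1}$. If $\ell_k$ is not
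regular, we add $k$ to $\mathcal P$.

Let $p$ be the final size of $\mathcal P$. The Gram matrix of $(a_i)_{i\in\mathcal P}$ for
$|\cdot|$ is a sum $H_1+H_2$ of two positive semidefinite matrices. The diagonal entries of
$H_1$ are at most $1$, and $H_2$ has rank at most $n$ and norm at most $pR^2/\sigma^2$. Each
successive Schur complement of $I+H_1+H_2$ equals $1$ plus the minimum of the left-hand side
of \eqref{e:regular}, and thus exceeds $5$. Therefore
\[
5^p\le\det(I+H_1+H_2)\le\det(I+H_1)\det(I+H_2)\le2^p(1+pR^2/\sigma^2)^n.
\]
Hence $p\le p_0$ for an integer $p_0$ with $n\le p_0\le c\,n\Lambda$. We may assume that
$m\ge p_0$.

Let $\eta\in\RR_+^{p_0}$ list the numbers $-\ell_i(x)$, $i\in\mathcal P$, in order, followed by
zeros. The event $k\in\mathcal P$ depends only on the first $k$ edges, so (a) yields
\begin{equation}
\label{e:eta}
\EE\|\eta\|_1=\EE\,p\le p_0.
\end{equation}
For a regular edge $\ell$, let $\tilde\ell=\ell-\sum_i\beta_i\ell_i$ and let $\tilde a$ be its
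gradient. Completing $\beta$ by zeros, we deduce from \eqref{e:regular} that
\begin{equation}
\label{e:split}
\big|\ell(x)-\tilde\ell(0)-\scal{Q\tilde a}{Qx}+\scal\beta\eta\big|\le2\sigma,\qquad
\|Q\tilde a\|\le2,\qquad\|\beta\|\le2.
\end{equation}

\emph{Step 3: prediction at scale $t\in[\sigma,R]$.} Present the pairs $\{\ell_k,\ell_k'\}$
one after the other, each in an independent random order. After each pair, reveal which edge
is on the branch. Let $j=\lfloor\|\eta\|_1/t\rfloor\le mR/\sigma$. We predict the two unknown
terms in \eqref{e:split} by rules that receive the vectors $Q\tilde a/2$ and $\beta/2$ (or $0$
for an edge that is not regular).

For $\scal{Q\tilde a}{Qx}$, Lemma~\ref{l:rules} provides at most $\exp(\Lambda_mn\sigma/t)$
rules with error $8t$. For $\scal\beta\eta$, we predict $0$ if $j=0$, with error at most $2t$.
If $j\ge1$, round the entries of $\eta$ down to multiples of $t$. The rounded vector takes at
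most $(p_0+1)^j$ values, and the remainder has squared norm at most
$t\|\eta\|_1\le(j+1)t^2$. By \eqref{e:ball} and Lemma~\ref{l:rules}, at most
$\exp(5j\Lambda_m)$ rules then suffice for an error $8t$.

Combining these rules, we obtain a finite family of predictors, fixed in advance. Give total
weight $1-\sigma/(2t)$ to those with $j=0$, and total weight $2^{-j}\sigma/(2t)$ to those with
a given $j\ge1$, shared equally in each class. The weights $w_h$ sum to at most $1$. Some
predictor $h^*$, which depends on the outcome, predicts $\ell(x)$ within $18t$ for all
regular edges $\ell$ presented. By \eqref{e:eta}, it satisfies
\begin{equation}
\label{e:length}
\EE\log(1/w_{h^*})\le\EE\big(7j\Lambda_m+2\Lambda_mn\sigma/t\big)\le9p_0\Lambda_m/t.
\end{equation}

\emph{Step 4: comparison of the branch with the ghosts.} Fix a half-line. For a predictor
$h$, let $S_h$ and $S_h'$ count the regular branch edges and the regular ghost edges,
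respectively, whose prediction falls in that half-line. Given the past and the ordered pair,
each of the two edges is on the branch with probability $1/2$. Since
$e^{1/3}+e^{-2/3}\le2$, successive conditioning gives $\EE\exp((S_h'-2S_h)/3)\le1$. Multiply
by $w_h$, sum over $h$, keep only the term $h^*$, and apply Jensen's inequality. By
\eqref{e:length} and by symmetry,
\begin{equation}
\label{e:compare}
\EE S'_{h^*}\le2\,\EE S_{h^*}+27p_0\Lambda_m/t\quad\text{and}\quad
\EE S_{h^*}\le2\,\EE S'_{h^*}+27p_0\Lambda_m/t.
\end{equation}
From now on, counts and sums involve regular edges only. Use the half-line $]18t,+\infty[$,
for which $S_{h^*}=0$ by (a), and then the half-line $]-\infty,-36t[$. We get
\begin{align*}
\EE\#\{k\mid\ell_k'(x)>36t\}&\le27p_0\Lambda_m/t,\\
\EE\#\{k\mid\ell_k(x)<-54t\}&\le2\,\EE\#\{k\mid\ell_k'(x)<-18t\}+27p_0\Lambda_m/t.
\end{align*}
Integrate over $t\in[\sigma,R]$ and set $I=\sigma m+27p_0\Lambda_m^2$. With the usual notation
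for positive and negative parts, we obtain
\[
\EE\sum\ell_k'(x)^+\le36I\quad\text{and}\quad
\EE\sum\ell_k(x)^-\le6\,\EE\sum\ell_k'(x)^-+54I.
\]
Given its parent node, a ghost is independent of $x$. Hence (b) yields
$\EE\sum\ell_k'(x)^-\le\EE\sum\ell_k'(x)^+$. On the other hand, (a) yields
$\EE\sum\ell_k(x)^-\ge m-p_0$. Altogether,
\[
m-p_0\le270I=m/2+c\,p_0\Lambda_m^2 .
\]
Since $\Lambda_m=\Lambda+\log(m/n)$, this forces $m\le c\,n\Lambda^3$.
\end{proof}

\begin{proposition}
\label{p:cert}
Let $X$, $\sigma$, $n$ and $\Lambda$ be as in Theorem~\ref{t:main}, with $d(X,\sigma)\le n$,
and set $\delta=\sigma\sqrt n$. There is $\gamma\in[\sigma,c\,\sigma]$ with the following
property. Let $Z\subset X+\delta\BB$ be a known closed convex set, and let $F$ be
$1$-cocoercive with a zero $\hat x\in Z$. Then at most $c\,n\Lambda^{14}$ evaluations of $F$,
at points $p^k\in Z$, yield a probability vector $(\mu_k)$ such that
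\begin{equation}
\label{e:cert}
\sum_k\mu_k\|Fp^k\|\le\gamma\quad\text{and}\quad
(\forall x\in Z)\quad\sum_k\mu_k\scal{Fp^k}{p^k-x}\le\gamma^2.
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{e:ball} and Lemma~\ref{l:rules}\eqref{l:rulesi}, the closed convex set
$X+\delta\BB$ is predicted within $8\sigma$ for $T$ steps by at most $(Te^\Lambda)^{2n}$
rules. Hence Lemma~\ref{l:rules}\eqref{l:rulesii} gives $d(X+\delta\BB,9\sigma)\le c\,n\Lambda$.
Apply Propositions~\ref{p:quot} and~\ref{p:game} to this set, with $9\sigma$ and $9R\sqrt n$ in
place of $\sigma$ and $R$. The player wins on it, and therefore on $Z$, with margin
$\gamma/2:=9720\sigma$ in $m\le c\,n\Lambda^{14}$ rounds. Consider the routine
\begin{equation}
\label{e:alg}
(\forall k\in\{1,\dots,m\})\quad
\left\lfloor
\begin{array}{l}
z^k=\text{the move of the winning strategy after }v^1,\dots,v^{k-1}\\
p^k=P_Zz^k\\
v^k=\begin{cases}(z^k-p^k)/\|z^k-p^k\|,&\text{if }\|z^k-p^k\|\ge\gamma/2;\\
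Fp^k/\|Fp^k\|,&\text{otherwise.}\end{cases}
\end{array}
\right.
\end{equation}
If an evaluation returns $Fp^k=0$, stop and take $\mu_k=1$. Otherwise, observe that rounds of
the first kind remove no point of $Z$. Hence, for every $x\in Z$, some round of the second
kind satisfies $\scal{v^k}{z^k-x}<\gamma/2$, and thus $\scal{v^k}{p^k-x}<\gamma$. Keep these
rounds only. The convex set $\{(\scal{v^k}{p^k-x}-\gamma)_k\mid x\in Z\}$ misses the
nonnegative orthant. By separation, there is a probability vector $(\lambda_k)$ such that
$\sum_k\lambda_k\scal{v^k}{p^k-x}\le\gamma$ on $Z$. Let $\mu_k$ be proportional to
$\lambda_k/\|Fp^k\|$ and set $g=\sum_k\mu_k\|Fp^k\|$. Then
\[
(\forall x\in Z)\quad\sum_k\mu_k\scal{Fp^k}{p^k-x}\le\gamma g.
\]
At $x=\hat x$, cocoercivity gives $g^2\le\sum_k\mu_k\|Fp^k\|^2\le\gamma g$. Hence
$g\le\gamma$, and \eqref{e:cert} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
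\ref{t:i}: For $\bar r_N(X)$, apply Proposition~\ref{p:cert} with $Z=X$ and return the point
$p^k$ with the smallest residual. For $r_N(X)$, apply it with $Z=X+\delta\BB$. Set
$y^0=\sum_k\mu_kp^k\in Z$ and $u=\sum_k\mu_kFp^k$, and iterate
\begin{equation}
\label{e:anchor}
y^{j+1}=\frac{n}{n+1}\,(y^j-Fy^j)+\frac1{n+1}\,y^0 .
\end{equation}
Let $\hat x\in X$ be a zero of $F$. Since $\hat x+\delta\BB\subset Z$ and
$\scal{Fp^k}{p^k-\hat x}\ge0$, \eqref{e:cert} gives $\|u\|\le\alpha:=\gamma^2/\delta$. The map
in \eqref{e:anchor} is a contraction with ratio $n/(n+1)$, and its fixed point $y$ satisfies
$y^0-y=nFy$. Monotonicity and \eqref{e:cert} at $x=y^0$ yield
\begin{align*}
0\le\sum_k\mu_k\scal{Fp^k-Fy}{p^k-y}
&=\sum_k\mu_k\scal{Fp^k}{p^k-y^0}+\scal{u-Fy}{y^0-y}\\
&\le\gamma^2+n\alpha\|Fy\|-n\|Fy\|^2 .
\end{align*}
Since $\gamma\ge\sigma$, we have $\gamma^2/n\le\alpha^2$, and therefore $\|Fy\|\le2\alpha$. For
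$j=\lceil2n\log n\rceil$ we have $\|y^j-y\|\le\|y^0-y\|/n=\|Fy\|$. We conclude that
$\|Fy^j\|\le4\alpha\le c\,\sigma/\sqrt n$.

\ref{t:ii} and \ref{t:iii}: After a translation, $0\in X$. Set $e_0=0$ in case \ref{t:ii}, and
let $e_0$ be a unit vector orthogonal to $X$ in case \ref{t:iii}. Given orthonormal vectors
$e_1,\dots,e_k$ orthogonal to $e_0$, define the functions $M_0=0$ and
\begin{equation}
\label{e:hard}
\ell_j=\frac\sigma2-\scal{e_j+e_0}{\cdot},\quad M_j=\max\{M_{j-1},\ell_j\},\quad
u_j=M_j-M_{j-1},\quad F_k=-\frac12\sum_{j=1}^ku_j(\cdot)\,(e_j+e_0).
\end{equation}
The operator $F_k$ is $1$-cocoercive. Indeed, $u_j\ge0$, $M_j-\ell_j\ge0$ and
$u_j(M_j-\ell_j)=0$. If $\Delta$ denotes the difference of the values at two points, it follows
that $\Delta u_j\Delta\ell_j\ge\Delta u_j\Delta M_j$. Hence
\[
\scal{\Delta F_k}{\Delta x}=\frac12\sum_j\Delta u_j\Delta\ell_j
\ge\frac12\sum_j\Delta u_j\Delta M_j
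=\frac14\Big(\sum_j(\Delta u_j)^2+(\Delta M_k)^2\Big)\ge\|\Delta F_k\|^2.
\]
Moreover, $F_k$ vanishes at every $x\in X$ such that $\scal{e_j}x\ge\sigma/2$ for all
$j\in\{1,\dots,k\}$.

Fix a method, with evaluation points $z^1,\dots,z^n$ and output $z^{n+1}$. Fix also a tree of
depth $d(X,\sigma)$ that is $\sigma$-shattered by $X$. We choose $e_k$ after seeing $z^k$. We
maintain a node and a nonempty set $S$ of leaves below it, initially the root and all the
leaves. The density of $S$ is its proportion among the leaves below that node. Set
$E_k=\operatorname{span}\{e_0,\dots,e_{k-1},z^1,\dots,z^k\}$ and
$q=\lfloor R\sqrt{2n+2}/\sigma\rfloor+1$. Round $k\le n+1$ consists of three operations.
\begin{enumerate}
\item[(A)] Extend the current orthonormal basis to a basis of $E_k$, by at most two vectors.
Shrink $S$ so that each new coordinate of $x_\epsilon$ varies by at most $\sigma/\sqrt{2n+2}$
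over $\epsilon\in S$. By the pigeonhole principle, this divides the density by at most $q^2$.
We then have $\|P_{E_k}(x_\epsilon-x_{\epsilon'})\|\le\sigma$ for all $\epsilon,\epsilon'\in S$.
\item[(B)] While a child of the current node has more than $3/4$ of $S$ below it, move to this
child and restrict $S$. Each move multiplies the density by at least $3/2$.
\item[(C)] Now the two children split $S$ into parts $S_+$ and $S_-$, each containing at least
a quarter of $S$. Let $v$ be the vector at the node. For all $\epsilon\in S_+$ and
$\epsilon'\in S_-$, we have $\langle P_{E_k^\perp}v\mid x_\epsilon-x_{\epsilon'}\rangle\ge2\sigma-\sigma$.
The unit vector $e$ in the direction of $P_{E_k^\perp}v$ satisfies the same inequality. Hence
either $\scal e{x_\epsilon}\ge\sigma/2$ on all of $S_+$, or $\scal{-e}{x_\epsilon}\ge\sigma/2$
on all of $S_-$. Accordingly, set $(e_k,S)=(e,S_+)$ or $(e_k,S)=(-e,S_-)$. If $k\le n$, answer
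$F_kz^k$.
\end{enumerate}
The density never exceeds $1$, and $4q^2\le e^{2\Lambda}$. Hence the total number of moves in
(B) is at most $2(n+1)\Lambda/\log(3/2)<10\,n\Lambda$. We never reach a leaf, and the
construction is well defined.

Let $F=F_{n+1}$. It vanishes at the points $x_\epsilon\in X$ of the final set $S$. For
$j\ge k$ we have $e_j\perp z^k$, so $\ell_j(z^k)=\ell_k(z^k)$. Thus $u_j(z^k)=0$ for $j>k$, and
every answer given equals $Fz^k$. Finally, $z=z^{n+1}$ is orthogonal to $e_{n+1}$ and to $e_0$,
so $\sum_ju_j(z)=M_{n+1}(z)\ge\sigma/2$. Since
\[
4\|Fz\|^2=\sum_{j=1}^{n+1}u_j(z)^2+\|e_0\|^2M_{n+1}(z)^2
\ge\frac{\sigma^2}4\Big(\frac1{n+1}+\|e_0\|^2\Big),
\]
both assertions follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
Set $n_1=n_X(\varepsilon)$. By \eqref{e:ball}, $n_1\le2R/\varepsilon$. For
$\sigma=2\varepsilon\sqrt{n_1}\le R$ we have $d(X,\sigma)<n_1$. The upper bound follows from
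Theorem~\ref{t:main}\eqref{t:i}, with $n$ a large constant multiple of $n_1$. For the lower
bound, set $n=\lfloor n_1/(c\log(R/\varepsilon))\rfloor$ with $c$ large. We may assume that
$n\ge1$. For $\sigma=\varepsilon\sqrt{n_1-1}$ we have $d(X,\sigma)\ge n_1-1\ge10\,n\Lambda$.
Theorem~\ref{t:main}\eqref{t:ii} then gives $r_n(X)\ge\sigma/(4\sqrt{n+1})>\varepsilon$.
\end{proof}

\begin{remark}
\label{r:main}
\leavevmode
\begin{enumerate}
\item The plain projected iteration $x^{k+1}=P_X(x^k-Fx^k)$ does not attain the rate in
Corollary~\ref{c:main}. Suppose that $X$ contains a planar disc of radius $\rho$ centered at
$0$. Let $\Id-F$ act on its plane as $\cos\theta$ times the rotation of angle
$\theta=N^{-1/2}$, and start on the boundary of the disc. The projection is never active, and
$\|Fx^N\|=\rho\sin\theta\cos^N\theta\ge\rho/(c\sqrt N)$, whatever the widths of $X$ are.

\item The hyperplane in Theorem~\ref{t:main}\eqref{t:iii} cannot be omitted. If $X=\rho\BB$
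and $y^0=0$, the limit $y$ of \eqref{e:anchor} satisfies $\|y\|\le\|\hat x\|\le\rho$. Hence
$P_Xy^j$ has residual at most $2\rho/n$ after $\lceil2n\log n\rceil$ evaluations.

\item\label{r:pd} Consider the primal-dual inclusions of \cite{BL,Vu},
\[
-L^*u\in Ax+Cx\quad\text{and}\quad Lx\in B^{-1}u+D^{-1}u .
\]
Here $A$ and $B$ are maximally monotone, $L\colon\HH\to\GG$ is linear and bounded, $C$ is
$\beta$-cocoercive and $D^{-1}$ is $\nu$-cocoercive. Their solutions are the fixed points of
the operator $S$ given by
\begin{equation}
\label{e:S}
\left\lfloor
\begin{array}{l}
u=J_{\tau_2B^{-1}}\big(w+\tau_2(Lx-D^{-1}w)\big)\\
p=J_{\tau_1A}\big(x-\tau_1(L^*u+Cx)\big)\\
S(x,w)=\big(p,\ u+\tau_2L(p-x)\big).
\end{array}
\right.
\end{equation}
When $D^{-1}=0$, this is the step in \cite{LFP}. It is also the fixed-stepsize step of
\cite{BL} without its a priori operators, written in the variable
$w^k=u^k+\tau_2L(p^k-x^{k-1})$. Let the same letters denote differences between two inputs.
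Monotonicity and cocoercivity give
\begin{align*}
\|w\|^2/\tau_2&\ge\|u\|^2/\tau_2+\big(1/\tau_2-1/(2\nu)\big)\|u-w\|^2-2\scal{Lx}u,\\
\|x\|^2/\tau_1&\ge\|p\|^2/\tau_1+\big(1/\tau_1-1/(2\beta)\big)\|p-x\|^2+2\scal{Lp}u.
\end{align*}
Suppose that $\tau_2\le2\nu$ and $\tau_2\|L\|^2\le1/\tau_1-1/(2\beta)$. Adding the two
inequalities and completing the square shows that $S$ is nonexpansive for the norm
\begin{equation}
\label{e:norm}
\|(x,w)\|^2=\|x\|^2+(\tau_1/\tau_2)\|w\|^2 .
\end{equation}
Thus Theorem~\ref{t:main}\eqref{t:i} applies to $F=(\Id-S)/2$ and to any bounded closed convex
set of primal-dual information.

\item Several ingredients of the proof come from earlier work. The scale-by-scale comparison
in Step~4 of Proposition~\ref{p:game} is a form of the offset argument of \cite{BGMM}, and the
splitting of an $\ell_1$ ball into a sparse part and a small Euclidean part is used in
\cite{MG}. Accuracy certificates are studied in \cite{NOR}. That deep cuts give a gap quadratic
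in the margin is shown for extragradient steps on the $\ell_1$ ball in \cite{LG}. The passage
from \eqref{e:cert} to a residual follows the theory of enlargements of monotone operators
\cite{BSS}. The lower bounds use a resisting oracle \cite{NY}, and \eqref{e:hard} is built from
the discrete Skorokhod reflection. Proposition~\ref{p:quot} and the elimination of $E$ through
\eqref{e:eta} are what allow us to work with the dimension at a single scale, and hence with
every convex set.
\end{enumerate}
\end{remark}

\section{Application to constrained convex optimization}
\label{sec4}

We now show that information on the primal solution suffices to accelerate primal-dual
splitting, and we evaluate the gain for some usual sets.

\subsection{Equality constrained problems}

\begin{problem}
\label{p:opt}
Let $f\colon\HH\to\,]-\infty,+\infty]$ be proper, convex and lower semicontinuous, let
$L\colon\HH\to\GG$ be linear with $\|L\|\le\lambda$, and let $b\in\GG$, $\lambda>0$ and
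$\rho>0$. The problem is to
\begin{equation}
\text{minimize}\quad f(x)\quad\text{subject to}\quad Lx=b.
\end{equation}
We assume that the set $X$ of Problem~\ref{p:main} contains a solution $\hat x$, and that
$-L^*\hat u\in\partial f(\hat x)$ for some $\hat u$ with $\|\hat u\|\le\rho/2$.
\end{problem}

In this setting \eqref{e:S} reads $S(x,w)=(p,w^+)$, where
\begin{equation}
\label{e:pd}
\left\lfloor
\begin{array}{l}
u=w+\tau_2(Lx-b)\\
p=\prox_{\tau_1f}(x-\tau_1L^*u)\\
w^+=w+\tau_2(Lp-b).
\end{array}
\right.
\end{equation}

\begin{corollary}
\label{c:opt}
Let $\sigma$, $n$ and $\Lambda$ be as in Theorem~\ref{t:main}, with $d(X,\sigma)\le n$. Then at
most $c\,n\Lambda^{14}$ evaluations of \eqref{e:pd} yield a point $\bar p$ such that
\begin{equation}
|f(\bar p)-f(\hat x)|+\rho\|L\bar p-b\|\le c\,\lambda\rho\,\frac{\sigma}{\sqrt n}.
\end{equation}
\end{corollary}
\begin{proof}
Set $\delta=\sigma\sqrt n$, $\tau_1=\delta/(\lambda\rho)$ and $\tau_2=\rho/(\lambda\delta)$, and
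equip $\HH\times\GG$ with the norm \eqref{e:norm}. Then $F=(\Id-S)/2$ is $1$-cocoercive. The
set $Z=X\times\{w\mid\|w\|\le\rho\}$ contains its zero $(\hat x,\hat u)$ and lies within
distance $\delta$ of $X\times\{0\}$, which has the same widths as $X$. Let $z=(x,w)$ and
$\|w'\|\le\rho$. Since $(x-p)/\tau_1-L^*u\in\partial f(p)$ and $u=w^++\tau_2L(x-p)$, we have
\begin{align*}
f(p)-f(\hat x)+\scal{w'}{Lp-b}
&\le\frac{\scal{x-p}{p-\hat x}}{\tau_1}+\frac{\scal{w-w^+}{u-w'}}{\tau_2}\\
&=\frac2{\tau_1}\scal{Fz}{z-(\hat x,w')}\\
&\quad-\frac{\|x-p\|^2}{\tau_1}-\frac{\|w-w^+\|^2}{\tau_2}+\scal{w-w^+}{L(x-p)}.
\end{align*}
The last line is nonpositive because $\tau_1\tau_2\|L\|^2\le1$. Apply
Proposition~\ref{p:cert} to $X\times\{0\}$ and $Z$. Let $\bar p$ be the average, with weights
$\mu_k$, of the points $p$ computed in these evaluations. Convexity and \eqref{e:cert} give
\[
f(\bar p)-f(\hat x)+\rho\|L\bar p-b\|\le2\gamma^2/\tau_1\le c\,\lambda\rho\sigma/\sqrt n.
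\]
The result follows, since
$f(\bar p)-f(\hat x)\ge-\scal{\hat u}{L\bar p-b}\ge-\frac\rho2\|L\bar p-b\|$.
\end{proof}

By \eqref{e:ball}, the choice $\sigma=R/\sqrt n$ is always admissible. Up to logarithms, it
gives the classical ergodic bound $\lambda\rho R/N$ of \cite{CP}.

\subsection{Examples}

The widths can be estimated from classical quantities. If $X$ contains an $n$-dimensional ball
of radius $\delta$, an inscribed cube gives $s_n(X)\ge\delta/\sqrt n$. Conversely, suppose
that $X$ is covered by $2^n$ balls of radius $\delta$. By \eqref{e:ball} and
Lemma~\ref{l:rules}\eqref{l:rulesi}, $X$ is predicted within $4\delta/\sqrt n$ for $T$ steps by
at most $(8T\sqrt n)^n$ rules. Lemma~\ref{l:rules}\eqref{l:rulesii} then yields
\begin{equation}
\label{e:entropy}
d(X,5\delta/\sqrt n)\le c\,n\log(2n).
\end{equation}

\textbf{Example 1.} Let $X$ be a ball in a proper affine subspace. This is the information
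used in the experiments of \cite{BL}, together with a bound on the distance to a solution. Then
$s_n(X)$ has order $n^{-1/2}$ until $n$ reaches the dimension of the subspace. In this range,
affine information does not improve the exponent of the worst-case rate.

\textbf{Example 2.} Let $X\subset L^2([0,1]^d)$ be the set of functions with zero mean in the
unit ball of $H^s$, where $s>0$. For radii of order $n^{-s/d}$, it is covered by $2^n$ balls
\cite{BS} and contains an $n$-dimensional ball of trigonometric polynomials.

\textbf{Example 3.} Let $X\subset\RR^D$ be the set of vectors with zero sum in the unit
$\ell_p$ ball, where $1\le p\le2$. For $n<D$ and radii of order $n^{1/2-1/p}$, up to a power of
$\log D$, it is covered by $2^n$ balls \cite{Schutt} and contains an $n$-dimensional ball. The
covering bound holds for the whole $\ell_p$ ball. For $f=\|\cdot\|_1$, as in \cite{BL}, an upper
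bound on the optimal value provides an $\ell_1$ ball that contains the solutions.
Corollary~\ref{c:opt} then gives the rate $N^{-3/2}$ in place of $N^{-1}$, up to logarithms.

Table~\ref{tab} collects the resulting rates.

\begin{table}[ht]
\centering
\caption{Optimal residuals in Problem~\ref{p:main}, up to logarithmic factors. In finite
dimension they hold while $N$ stays a logarithmic factor below the dimension of $X$.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
A priori set & $s_n(X)$ & $r_N(X)$ & $\bar r_N(X)$\\ \hline
Ball in an affine subspace & $n^{-1/2}$ & $N^{-1}$ & $N^{-1/2}$\\ \hline
Sobolev ball, zero mean & $n^{-1/2-s/d}$ & $N^{-1-s/d}$ & $N^{-1/2-s/d}$\\ \hline
$\ell_p$ ball, zero sum & $n^{-1/p}$ & $N^{-1/2-1/p}$ & $N^{-1/p}$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec5}

For every bounded closed convex set of a priori information, we have determined the number of
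evaluations needed to solve a monotone inclusion, up to logarithmic factors. The optimal
residual is $s_N(X)/\sqrt N$. It becomes $s_N(X)$ when the set includes an affine constraint
and the output must belong to it. The upper bounds carry over to primal-dual splitting, where
information on the primal solution is enough. Our lower bounds concern deterministic methods,
and our winning strategy is obtained by an existence argument. The optimal rates of randomized
methods, and efficient implementations for general sets, remain open.

\end{document}
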